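\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{tikz}
\usepackage{natbib}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}\huge{Exact Equilibrium Selection in Coordination Games with Planned Actions and Scouting}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} In the model of \citet{Kuhle2026}, two players prepare actions, receive noisy signals of whether the opponent has prepared to cooperate, and execute their plans by mutual consent. In each iteration, each player trembles into screening for cooperation with probability $\eps$. Kuhle shows that, in the Stag Hunt, the probability of the payoff-dominant outcome tends to one as noise and revision costs vanish. We show that it equals one, in every Nash equilibrium, once the revision cost and one player's signal error are below a constant multiple of $\eps^2/\log(2/\eps)$. The result holds in all finite two-player games with nonnegative payoffs and a profile that is strictly best for both players. It requires only four rounds of deleting strategies that are never best responses. The exponent two is optimal: in every Stag Hunt, exact selection holds for all sufficiently precise signals if the revision cost is below a small multiple of $\eps^2$, and it fails for some arbitrarily precise signals if the cost is above a large multiple of $\eps^2$.}

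\section{Introduction}\label{Sec Intro}

A hunter who agrees to set out, and then finds that the hunt has been called off, learns that his partner objected. A hunter who objects himself does not learn what his partner would have done. Consent is thus a source of information, and a player may give it even though he hopes that the current plans will not be carried out. This paper asks when that motive keeps inferior outcomes alive.

We work in the model of \citet{Kuhle2026}, where players prepare actions, scout each other, and start over unless both consent. His main result, Proposition 5, bounds the equilibrium probability of the payoff-dominant outcome $(A,A)$ from below. For a fixed tremble probability $\eps$, the bound tends to one as signals become precise and the discount factor $\delta$ tends to one. At all admissible parameter values, however, it is less than one.

Keeping his protocol and his trembles, we prove three results, with constants that depend only on payoffs. (i) If $1-\delta$ and the smaller of the two signal errors are below a constant times $\eps^2/\log(2/\eps)$, then no outcome other than $(A,A)$ is ever executed, in any equilibrium. Neither the $2\times2$ structure nor equilibrium beliefs are needed. (ii) In the Stag Hunt with sufficiently precise scouting, the revision cost at which such exact selection breaks down is of order $\eps^2$. (iii) For all parameter values, the probability of an inferior outcome is bounded by a multiple of the signal errors plus a term that is exponentially small in the ratio of $\eps$ to noise and revision costs.

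\textit{Organization:} Section \ref{Sec Lit} discusses earlier work. Sections \ref{Sec Game} and \ref{Sec Protocol} describe payoffs and the protocol. Section \ref{Sec Insurance} shows that a best response can be insured, at a small premium, against the possibility that the belief behind it is wrong. Section \ref{Sec Main} uses this to prove the selection results, which Section \ref{Sec Diagram} illustrates. Section \ref{Sec Forcing} allows players to force execution, and Section \ref{Sec Discussion} collects open questions.

\section{Related Literature}\label{Sec Lit}

The closest work is \citet{Kuhle2026}. The model is his, as is the idea that a player can secure a high payoff by waiting for a cooperative tremble. Against stationary opponents, his Proposition 4 already gives a condition under which every best response prepares $A$. For history-dependent strategies, he derives a payoff bound and infers from it that $(A,A)$ is likely. Since screening involves delay, that argument cannot yield probability one. We examine each decision to consent instead.

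Other routes to the efficient outcome use preplay rounds with lock-in \citep{Kalai1981}, asynchronous moves \citep{LagunoffMatsui1997,Calcagno2014}, alternating proposals that must be confirmed \citep{Attanasi2015}, or perturbations by strategies with bounded recall \citep{AumannSorin1989}. In these models, past moves are observed. Here, preparations are observed privately and with noise, and Stage-3 choices are not observed, so that players need not agree on what has happened.

Our proofs borrow several ideas. As in \citet{FeddersenPesendorfer1996}, a vote is evaluated in the event that it is pivotal. The deletion of strategies that are never best responses follows \citet{Bernheim1984} and \citet{Pearce1984}. Our counterexample draws on \citet{MailathMorris2002,MailathMorris2006}, who show that bounded recall keeps privately informed players coordinated, whereas long memories let them drift apart. It locates an equilibrium in a set of strategies that contains a best response to every belief on the set, as in \citet{Voorneveld2004}, and uses full support to pass from Nash to Perfect Bayesian Equilibrium, as in \citet{Sekiguchi1997}.

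\section{Common Interest Games}\label{Sec Game}

Each of two players has a finite set of actions that contains a cooperative action $A$. Payoffs are nonnegative, and both players strictly prefer $(A,A)$ to every other profile. After rescaling each player's payoffs, there is a number $d<1$ such that
\[
u_i(A,A)=1,\qquad 0\le u_i(x)\le d\quad\text{for all }x\ne(A,A).
\]
We put $\Delta:=(1-d)/2$, and we say that a player \emph{prepares $B$} if he prepares any action other than $A$. The leading example is the Stag Hunt of Table \ref{Table}.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{$A$} & \multicolumn{1}{c}{$B$} \\ \cline{2-3}
$A$ & $1,1$ & $c,d$ \\ \cline{2-3}
$B$ & $d,c$ & $b,b$ \\ \cline{2-3}
\end{tabular}
\caption{The Stag Hunt, with $1>d>b>c>0$.}\label{Table}
\end{table}

\section{Plans, Scouting, and Trembles}\label{Sec Protocol}

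Each iteration $t=0,1,\dots$ has three stages. Throughout, $j$ denotes the opponent of Player $i$.
\begin{enumerate}
\item \textit{Preparation:} The players simultaneously prepare actions.
\item \textit{Scouting:} Player $i$ privately observes $\hat A$ or $\hat B$, which reports whether Player $j$ has prepared $A$. The report is wrong with probability $\eta_i\in(0,1/2)$, independently across players and iterations. Let $\pi_i:=1-\eta_i$.
\item \textit{Voting:} Each player privately consents or vetoes. If both consent, the prepared profile $x$ is executed and Player $i$ receives $\delta^tu_i(x)$, where $\delta\in(0,1)$. Otherwise the next iteration begins.
\end{enumerate}
Perpetual revision pays zero. We call $r:=1-\delta$ the \emph{revision cost} and write $\theta$ for the iteration in which execution occurs.

A \emph{plan} consists of a preparation and a set of signals after which the player consents. The \emph{screening plan} prepares $A$ and consents only after $\hat A$. In every iteration, each player independently \emph{trembles} with probability $\eps\in(0,1)$, in which case the screening plan replaces the plan he intended.

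\begin{definition}
A \emph{record} of a player lists, for each past iteration, whether he trembled and which signal he observed. A pure strategy assigns an intended plan to every record. A mixed strategy is a probability distribution over pure strategies.
\end{definition}

Given his pure strategy, a player's record determines his past preparations and votes. Conversely, given his preparations, signals, and votes, his trembles tell him nothing more about the opponent. By Kuhn's theorem, mixed strategies are therefore equivalent to the history-dependent strategies of \citet{Kuhle2026}, with randomization permitted in Stage 3. In particular, every Perfect Bayesian Equilibrium (PBE) of his model is a Nash equilibrium in our sense. Records allow us to change one vote while leaving all later plans in place. Pure strategies form a compact product space on which payoffs are continuous, so pure best responses exist.

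Two facts hold for all strategy profiles.
\begin{enumerate}
\item[(F1)] In any iteration, whatever Player $i$ prepares, Player $j$ trembles and consents with probability at least $\eps\eta_j$, and he trembles and vetoes with probability at least $\eps\eta_j$. In both events, Player $i$ can observe either signal. Hence every record is reached with positive probability, and every consent that a pure strategy prescribes leads to execution with positive probability. In particular, a pure best response remains optimal conditional on each record.
\item[(F2)] In any iteration, both players tremble and observe $\hat A$ with probability at least $\eps^2/4$. Hence play ends almost surely, and the expected number of remaining iterations is always at most $4/\eps^2$.
\end{enumerate}
A continuation value $V$ is measured at the start of an iteration, so that a revision is worth $\delta V$.

\section{Insuring a Best Response}\label{Sec Insurance}

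Suppose that screening guarantees more than $d$. One might expect that a player who has prepared $B$ then always vetoes. But if he vetoes, he does not learn his opponent's vote. Switching to screening may be costly if the opponent vetoed too. Keeping his old plans may be disastrous if the opponent consented, since those plans were designed for the other event. We thus need a single continuation strategy that is almost optimal in the first event and safe in the second.

Call a strategy \emph{cautious} if each of its plans either is the screening plan or vetoes after both signals. For $T\in\{0,1,\dots,\infty\}$, let
\[
\ell_i(T):=\frac{4\eta_i}{\eps}+r\min\Big\{T+\frac4\eps,\ \frac4{\eps^2}\Big\},\qquad z_i:=\ell_i(0)=\frac{4(\eta_i+r)}{\eps}.
\]
The case $T=0$ of the next lemma is a version of the screening bound in \citet[Lemma 1]{Kuhle2026}.

\begin{lemma}[Cautious Play]\label{Lem Cautious}
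Let Player $i$ use a cautious strategy that screens from iteration $T$ on. Against any strategy, and after any joint history, his continuation value satisfies $\delta V\ge1-\ell_i(T)$.
\end{lemma}

\begin{proof}
Let $N$ be the number of remaining iterations, including the last. Since $\delta^N\ge1-rN$,
\begin{equation}\label{Eq Basic}
\delta V\ \ge\ 1-P\big(\text{play ends outside }(A,A)\big)-rE[N].
\end{equation}
Play can end only in iterations in which Player $i$ screens. In each of them, $(A,A)$ is executed with probability at least $\eps\pi_1\pi_2\ge\eps/4$, and another profile with probability at most $\eta_i$. The expected number of these iterations is thus at most $4/\eps$, and the probability in (\ref{Eq Basic}) is at most $4\eta_i/\eps$. Moreover, $E[N]\le T+4/\eps$, and $E[N]\le4/\eps^2$ by (F2).
\end{proof}

\begin{lemma}[Duration]\label{Lem Duration}
Let $z_i\le1/4$. There is an integer $k\ge1$ with $rk\le5z_i$ such that, whenever Player $i$ uses a pure best response, $P(\theta\ge nk)\le2^{-n}$ for all $n\ge1$. Moreover, $\ell_i(nk)\le6nz_i$.
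\end{lemma}

\begin{proof}
Let $k$ be the least integer with $\delta^k\le1-2z_i$. Then $e^{-r(k-1)}\ge\delta^{k-1}>1-2z_i\ge e^{-4z_i}$, so $rk\le4z_i+r\le5z_i$. Consequently, $\ell_i(nk)\le z_i+5nz_i\le6nz_i$.

At any record $h$ of length $t$, Player $i$ could screen forever. By (F1) and Lemma \ref{Lem Cautious}, his continuation value is at least $1-z_i$. It is at most $E[\delta^{\theta-t}\mid h]$. Hence $P(\theta\ge t+k\mid h)(1-\delta^k)\le z_i$, so that $P(\theta\ge t+k\mid h)\le1/2$. Applying this at $t=0,k,2k,\dots$ proves the claim.
\end{proof}

Call a plan \emph{active} if it prepares $A$ and consents after at least one signal. Given a pure strategy $s$, define its \emph{insured version} $s^T$ as follows. Before iteration $T$, each active plan is replaced by the screening plan, and every other plan keeps its preparation but vetoes after both signals. From iteration $T$ on, the player screens. Lemma \ref{Lem Cautious} applies to $s^T$. The next lemma bounds the premium that the player pays for this guarantee.

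\begin{lemma}[Insurance Premium]\label{Lem Insurance}
Let $\ell:=\ell_i(T)\le\Delta$. Against any mixed strategy of Player $j$, Player $i$'s expected payoffs satisfy
\[
U_i(s^T)-U_i(s)\ \ge\ \Delta\beta-2\eta_i\ell-z_iP(\theta\ge T),
\]
where $\beta:=E[\delta^\theta\,\mathbf 1\{\text{Player $i$ prepares $B$ in iteration }\theta\}]$, and both $\beta$ and $P(\theta\ge T)$ are computed under $s$.
\end{lemma}

\begin{proof}
Under $s$, award Player $i$ a bonus of $\Delta$ if he has prepared $B$ when plans are executed. His expected payoff becomes $U_i(s)+\Delta\beta$. An outcome that carries the bonus pays at most $d+\Delta=1-\Delta$, so no outcome pays more than one.

Run $s$ and $s^T$ with the same trembles, signal errors, and pure strategy of the opponent. Let $G$ be the realized discounted payoff under $s^T$ minus that under $s$, bonus included. Let $\theta'$ be the first iteration in which at least one of the two plays ends. In every iteration $t<T$ with $t\le\theta'$, the two plays have the same preparations and signals, and Player $j$ casts the same vote.

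Fix $t<T$. Condition on $\theta'\ge t$, on the past, on Player $i$'s current plan under $s$ after trembles, and on Player $j$'s current preparation and vote. Player $i$'s current signal is still wrong with probability $\eta_i$. If Player $j$ vetoes, neither play ends. If he consents, there are three cases, in which we suppress the factor $\delta^t$.
\begin{itemize}
\item \textit{The plan is not active.} Then $s^T$ continues and is worth at least $1-\ell\ge1-\Delta$. If $s$ ends, Player $i$ has prepared $B$ and receives at most $1-\Delta$. The conditional expectation of $G\,\mathbf 1\{\theta'=t\}$ is nonnegative.
\item \textit{The plan is active and Player $j$ has prepared $B$.} If $s$ consents after $\hat B$, then $s^T$ gains at least $1-\ell-d\ge\Delta$ after that signal. If $s$ consents after $\hat A$, both plays end with the same payoff after that signal. If $s$ vetoes after $\hat A$, then $s^T$ loses at most one after $\hat A$, but in that case $s$ consents after $\hat B$. Since $\eta_i\le\ell/4\le\pi_i\Delta$, the conditional expectation is again nonnegative.
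\item \textit{The plan is active and Player $j$ has prepared $A$.} After $\hat A$, the strategy $s^T$ ends with the maximal payoff. After $\hat B$, it loses at most $\ell$. The conditional expectation is at least $-\eta_i\ell$, while $\theta'=t$ has conditional probability at least $1/2$.
\end{itemize}
Thus $E[G\,\mathbf 1\{\theta'=t\}]\ge-2\eta_i\ell\,P(\theta'=t)$, and summing over $t<T$ gives at least $-2\eta_i\ell$. On the event $\theta'\ge T$, which is contained in $\theta\ge T$, the strategy $s^T$ screens forever and loses at most $z_i$ in expectation. For $T=\infty$ this event has probability zero.
\end{proof}

\section{Eliminating Inferior Outcomes}\label{Sec Main}

A player who consents with $B$ is pivotal when a trembling opponent misreads his preparation. His expected loss is therefore at least proportional to the \emph{opponent's} error. The premium $2\eta_i\ell$ is a small multiple of his \emph{own} error. The better-informed player will thus prefer to insure, and this starts a short chain of eliminations.

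Let $R_i^0$ be the set of all pure strategies of Player $i$, and let $R_i^{n+1}$ be the set of his pure best responses to mixed strategies concentrated on $R_j^n$. These sets are closed and decrease in $n$. By induction, the strategies of any Nash equilibrium are concentrated on all of them.

\begin{prop}[Exact Selection]\label{Prop Exact}
Label the players so that $\eta_1\le\eta_2$, and let $m:=\lceil\log_2(40/(\Delta\eps^3))\rceil$. Suppose that
\[
\text{(a)}\quad\eta_1+r\le\frac{\Delta\eps^2}{100\,m},\qquad\text{or}\qquad\text{(b)}\quad r\le\frac{\Delta\eps^2}{40}\ \text{ and }\ \eta_2<\frac{\eps r}{4}.
\]
Then no strategy in $R_1^4$ or $R_2^4$ ever consents after preparing $B$, and every pair of such strategies ends in $(A,A)$ with probability one. In particular, every Nash equilibrium, and hence every PBE, ends in $(A,A)$ with probability one.
\end{prop}

\begin{proof}
Both conditions imply
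\begin{equation}\label{Eq Small}
\ell_1(\infty)\ \le\ \frac{4(\eta_1+r)}{\eps^2}\ \le\ \frac\Delta5 .
\end{equation}

\textit{Round 1: If $\eta_2<\eps r/4$, every strategy in $R_2^1$ consents after preparing $A$ and observing $\hat A$.} Suppose that some plan prepares $A$ and vetoes after $\hat A$, and change this one vote. The change matters only if Player 2 observes $\hat A$ and Player 1 consents. If Player 1 has prepared $A$, Player 2 gains at least $1-\delta=r$. Given that the plan is used, this happens with probability at least $\eps/4$. If Player 1 has prepared $B$, Player 2 loses at most one, and this happens with probability at most $\eta_2$. By (F1), the change is strictly profitable.

\textit{Round 2: No strategy in $R_1^2$ consents after preparing $B$ and observing $\hat A$.} Let $s$ be a best response to a mixed strategy on $R_2^1$, and suppose that it does so at a record $h$. Condition on the event that $h$ is reached, Player 1 does not tremble, and he observes $\hat A$. Let $\psi$ be the conditional probability that Player 2 consents, and let $\sigma$ be the continuation of $s$ from the next iteration on. Consider the deviation that vetoes and continues with $\sigma^T$, where $\ell_1(T)\le\Delta$ and time is counted from the next iteration.

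If Player 2 consents, $s$ pays at most $d$, whereas the deviation pays at least $1-\Delta=d+\Delta$ by Lemma \ref{Lem Cautious}. If Player 2 vetoes, we are in exactly the event in which $s$ goes on to use $\sigma$. By (F1), $\sigma$ is a best response to the distribution of Player 2's continuation strategy given this event. By Lemma \ref{Lem Insurance}, the deviation therefore gains at least
\begin{equation}\label{Eq Gain}
\psi\Delta-2\eta_1\ell_1(T)-z_1P(\theta\ge T),
\end{equation}
where the probability refers to the play of $\sigma$ against that distribution. We choose $T$ to make (\ref{Eq Gain}) positive.

Suppose first that $\eta_2<\eps r/4$. Player 2 prepares $A$ with probability at least $\eps$, and $\eta_1\le\eps\pi_1$ by (\ref{Eq Small}). Given $\hat A$, he has thus prepared $A$ with probability at least $1/2$. He then observes $\hat A$ with probability $\eta_2$, and in that case he consents by Round 1. Hence $\psi\ge\eta_2/2$. With $T=\infty$, expression (\ref{Eq Gain}) is at least $\eta_2\Delta/2-2\eta_1\Delta/5>0$.

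Suppose next that $\eta_2\ge\eps r/4$, so that (a) holds. The event that Player 2 trembles and both players observe $\hat A$ has probability $\eps\eta_2\pi_1$, and Player 1 observes $\hat A$ with probability at most $\pi_1$. Hence $\psi\ge\eps\eta_2$. By (a), $z_1\le\Delta\eps/(25m)\le1/4$. Take $T=mk$, with $k$ from Lemma \ref{Lem Duration}. Then $\ell_1(T)\le6mz_1<\Delta\eps/4$, so
\[
2\eta_1\ell_1(T)<\tfrac12\,\eps\eta_2\Delta .
\]
Since $\eta_1\le\eta_2$ and $r\le4\eta_2/\eps$, we also have $z_1\le20\eta_2/\eps^2$, so
\[
z_1P(\theta\ge T)\le\frac{20\eta_2}{\eps^2}\,2^{-m}\le\tfrac12\,\eps\eta_2\Delta .
\]
Again (\ref{Eq Gain}) is positive, which contradicts the optimality of $s$.

\textit{Round 3: No strategy in $R_2^3$ consents after preparing $B$.} Let $s$ be a best response to a mixed strategy on $R_1^2$. Let $s'$ differ from $s$ only in that it vetoes whenever it prepares $B$. Under $s'$, a profile other than $(A,A)$ is executed only if Player 2 prepares $A$ while Player 1 prepares $B$ and consents. By Round 2, this requires that Player 1's signal is wrong, which has probability $\eta_1$ in each iteration. By (\ref{Eq Basic}), (F2), and (\ref{Eq Small}), the continuation value of $s'$ after any joint history satisfies
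\[
\delta V\ge1-\frac{4(\eta_1+r)}{\eps^2}>d .
\]
The strategies $s$ and $s'$ generate the same play until $s$ executes a profile in which Player 2 has prepared $B$, and at that point $s'$ does strictly better. Such an execution must therefore have probability zero. By (F1), $s$ never consents after preparing $B$.

\textit{Round 4: No strategy in $R_1^4$ consents after preparing $B$.} Repeat Round 3 with the roles reversed. Against $R_2^3$, the strategy $s'$ can only end in $(A,A)$, so that $\delta V\ge1-4r/\eps^2>d$.

Finally, play ends almost surely by (F2), and only $(A,A)$ can be executed.
\end{proof}

Condition (a) places no restriction on the second player's signal, which may be almost uninformative. For fixed $\eps$, the condition holds at all parameter values sufficiently near the limit $\eta_1,\eta_2,r\to0$ studied by \citet{Kuhle2026}.

\begin{rem}[Payoffs]
Proposition \ref{Prop Exact} does not exclude delay. However, since the opponent never consents with $B$, screening forever shows that each equilibrium payoff is at least $\eps\pi_1\pi_2/(1-\delta+\delta\eps\pi_1\pi_2)$. The bound in \citet[Proposition 5]{Kuhle2026} has the additional term $\delta\eta_i$ in the denominator.
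\end{rem}

The insurance argument remains informative when trembles are too rare for Proposition \ref{Prop Exact} to apply.

\begin{prop}[Rare Failures]\label{Prop Rare}
For all parameter values, and in every Nash equilibrium, the probability that play ends outside $(A,A)$ is at most
\[
\sum_{i=1,2}\Big(4\eta_i+3\cdot2^{-\Delta\eps/(24(\eta_i+r))}\Big).
\]
\end{prop}

\begin{proof}
It suffices to show that, if Player $i$ uses a pure best response, the $i$-th summand bounds the probability that he has prepared $B$ in iteration $\theta$. The exponent equals $-\Delta/(6z_i)$. Let $n:=\lfloor\Delta/(6z_i)\rfloor$. If $n=0$, the summand exceeds one. Otherwise $z_i\le\Delta/6$, and we take $T=nk$ as in Lemma \ref{Lem Duration}. Then $\ell_i(T)\le\Delta$ and $\delta^T\ge1-5nz_i\ge1/2$. Since insurance cannot be profitable, Lemma \ref{Lem Insurance} gives $\beta\le2\eta_i+2^{-n}/6$. The probability in question is at most
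\[
2\beta+P(\theta\ge T)\ \le\ 4\eta_i+\tfrac43\,2^{-n}\ \le\ 4\eta_i+3\cdot2^{-\Delta/(6z_i)}.\qedhere
\]
\end{proof}

For example, let $\eta_1=\eta_2=r=\eps^{3/2}$ and $\eps\to0$. The bound on the failure probability in \citet{Kuhle2026} is then of order $\eps^{1/2}$, whereas Proposition \ref{Prop Rare} gives order $\eps^{3/2}$.

Screening secures almost the maximal payoff as soon as noise and revision costs are small relative to $\eps$. It is thus natural to ask whether the square in Proposition \ref{Prop Exact} is needed. It is.

\begin{prop}[Failure of Exact Selection]\label{Prop Sharp}
For every Stag Hunt there is a constant $C$ with the following property. If $r\ge C\eps^2$, then there are arbitrarily small $\eta_1,\eta_2>0$ for which some PBE, possibly with randomized votes, ends outside $(A,A)$ with positive probability.
\end{prop}

\noindent Appendix \ref{App} contains the proof. In the main case, players count down to a date at which both prepare $A$, and any premature $A$ restarts the count. Player 1's first preparation determines the length of the countdown. If Player 2 misreads it, the two clocks keep restarting each other for a long time. This misreading is also the event in which Player 1's first vote is pivotal, so he would rather accept $d$ than veto. The construction uses very unequal signal errors.

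\begin{coro}[Critical Revision Cost]\label{Coro}
In the Stag Hunt, the statement ``for all sufficiently small $\eta_1$ and $\eta_2$, every PBE ends in $(A,A)$ with probability one'' is true if $r\le\Delta\eps^2/40$ and false if $r\ge C\eps^2$.
\end{coro}
\begin{proof}
Combine Proposition \ref{Prop Exact}(b) with Proposition \ref{Prop Sharp}.
\end{proof}

\section{Diagrammatic Summary}\label{Sec Diagram}

Figure \ref{Fig} shows the Stag Hunt with small $\eps$ and precise scouting. Its two scales correspond to two waiting times. A player who screens meets a tremble after about $1/\eps$ iterations. Players whose plans are at cross purposes may have to wait for a simultaneous tremble, which takes about $1/\eps^2$ iterations. In the blue region even the longer wait is cheap, and selection is exact. In the grey region only the shorter wait is cheap, and failures are possible but rare. In the red region both are costly, and the safe equilibrium survives, as the first part of Appendix \ref{App} verifies.

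\begin{figure}[htbp]
\centering
\begin{tikzpicture}[every node/.style={font=\small}]
\fill[blue!15] (0,0) rectangle (3.6,1.7);
\fill[gray!15] (4.8,0) rectangle (8.8,1.7);
\fill[red!15] (9.8,0) rectangle (13,1.7);
\draw[thick,->] (0,0)--(13.4,0) node[right] {$r$};
\draw[thick] (0,0)--(0,-0.15) node[below] {$0$};
\draw[thick] (3.6,0)--(3.6,-0.15) node[below] {$\frac{\Delta\eps^2}{40}$};
\draw[thick] (4.8,0)--(4.8,-0.15) node[below] {$C\eps^2$};
\draw[thick] (9.8,0)--(9.8,-0.15) node[below] {$3\eps/b$};
\node[below] at (7.6,-0.15) {$r\ll\eps$};
\node[align=center] at (1.8,0.85) {Only $(A,A)$\\ is executed};
\node[align=center] at (6.8,0.85) {Failures possible\\ but rare};
\node[align=center] at (11.4,0.85) {$(B,B)$\\ survives};
\end{tikzpicture}
\caption{Selection as a function of the revision cost $r=1-\delta$ (not to scale).}\label{Fig}
\end{figure}

\section{Forced Executions}\label{Sec Forcing}

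\citet{Kuhle2026} also lets a player who does not tremble force execution in Stage 3, at a cost $\tau$. His Proposition 7 obtains selection in the limit for $\tau>d$. A lower cost suffices, and selection is again exact.

\begin{prop}[Exact Selection with Forcing]\label{Prop Forcing}
In the Stag Hunt, fix $\eps$ and $\tau>\max\{0,\ d-c-\eps(1-c)\}$. If $\eta_1$, $\eta_2$, and $r$ are sufficiently small, then in every Nash equilibrium nobody forces, and play ends in $(A,A)$ with probability one.
\end{prop}

\begin{proof}
As in (F1), a record is reached with positive probability unless the player's own strategy forces along it. We disregard records of the latter kind. Compare forcing with vetoing and then screening forever. If the opponent forces in the current iteration, the second option saves $\tau$. Otherwise it yields $\delta V$, where $V$ is the value of screening.

Every outcome pays at least $c$. A screening player reaches $(A,A)$ in his first attempt with probability at least $\eps\pi_1\pi_2$, and he expects at most $4/\eps$ iterations. Hence, for small $\eta_1,\eta_2,r$,
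\[
\delta V\ge c+\eps\pi_1\pi_2(1-c)-4r/\eps>d-\tau ,
\]
and no best response forces after preparing $B$. Against such an opponent, the proof of Lemma \ref{Lem Cautious} applies with $T=0$, so that $\delta V\ge1-z_i>1-\tau$. Thus nobody forces in equilibrium. The profile is then a Nash equilibrium of the game without forcing, and Proposition \ref{Prop Exact}(a) applies.
\end{proof}

\section{Discussion}\label{Sec Discussion}

Because votes are private, a player may consent to an inferior outcome in order to stay informed. We have shown that this motive disappears once a player can cheaply insure his continuation strategy against having misjudged his opponent's vote. Selection of the payoff-dominant outcome is then exact at positive levels of noise and impatience, and it follows from four rounds of reasoning about best responses.

Three questions are left open. First, we do not know whether the logarithm in Proposition \ref{Prop Exact}(a) is necessary; part (b) removes it only when both signals are very precise. Second, our counterexample uses unequal errors, so exact selection might hold on a larger region when $\eta_1=\eta_2$. Third, with more than two players, a vote may be pivotal only when several opponents err at once. The insurance premium can then exceed the expected loss from consenting, and exact selection would require a different argument.

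\newpage
\appendix
\section{Proof of the Result on the Failure of Exact Selection}\label{App}

It suffices to construct a Nash equilibrium. Indeed, by (F1) no deviation of the opponent is observable, so Bayes' rule determines all beliefs. Replacing a player's behavior after his own deviations by an optimal continuation changes neither the outcome nor the opponent's incentives, and it yields a PBE. Since $C\eps^2\le r<1$, a large $C$ makes $\eps$ as small as we need. In particular, let $\eps\le(b-c)/2<1/2$.

\subsection*{High revision costs: $r\ge3\eps/b$}

Let the opponent always intend to prepare $B$ and to consent after both signals. The best-response value satisfies $V\le\eps+(1-\eps)\max\{b,\delta V\}$. Hence $V\le\max\{b+\eps,\eps/r\}=b+\eps$, and $\delta V\le b+\eps-rb\le b-2\eps$. After preparing $B$, consenting is therefore optimal, and it yields at least $(1-\eps)b$. Preparing $A$ yields at most $\eps+(1-\eps)(b-2\eps)\le(1-\eps)b$. The strategy is thus a best response to itself, and play ends in $(B,B)$ with probability at least $(1-\eps)^2$.

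\subsection*{Intermediate revision costs: $C\eps^2\le r<3\eps/b$}

Let $\gamma:=\Delta/6\le1/12$ and $K:=\lfloor\gamma/(r+2\eps)\rfloor-2$, so that
\begin{equation}\label{Eq K}
(K+2)(r+2\eps)\le\gamma .
\end{equation}
Since $r+2\eps\le5\eps/b$, a large $C$ ensures $K\ge1$ and $K+1\ge\gamma b/(10\eps)$. We choose $C$, and then an integer $L\ge1$, so large that
\begin{equation}\label{Eq Trap}
\frac{\eps^2}{r}+\frac{\eps}{r(K+1)}\le\frac1C\Big(1+\frac{10}{\gamma b}\Big)\le\frac d4,\qquad\delta^L\le\frac d4 .
\end{equation}
In this appendix Player 2 is the better-informed player, and we allow $0\le\eta_2\le\eta_1$. Constants in $O(\eta_1)$ may depend on payoffs, $\eps$, $\delta$, $K$, and $L$, but not on $\eta_2$, the date, or the strategies. Replacing all future signals by correct ones changes the continuation value of any strategy pair by at most $\sum_t2\eta_1\delta^t=O(\eta_1)$.

\textit{The clock.} Player 1 is \emph{fast} if he prepared $B$ in iteration 0, and Player 2 is fast if he observed $\hat B$ in iteration 0. Otherwise a player is \emph{slow}. Each player has a counter that starts at $K$. He \emph{follows the clock} if he intends to prepare $A$ when the counter is zero and $B$ otherwise. If he prepares $A$ or observes $\hat A$ in iteration $t$, his counter is reset: to $K$ if he is fast and $t<L$, and to $K+1$ otherwise. After any other iteration it falls by one. The players' reset values are \emph{common} from iteration $L$ on, and at all dates if $\eta_2=0$.

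Let $\Sigma_i$ be the set of pure strategies that follow the clock and whose intended plans satisfy:
\begin{enumerate}
\item[(V1)] Player 1 consents whenever he prepares $A$. After observing $\hat A$, Player 2 consents if and only if he has prepared $A$.
\item[(V2)] From iteration $L$ on, each player consents if and only if he has prepared $A$.
\end{enumerate}
All other votes are unrestricted. The sets $\Sigma_i$ are finite. We also use the \emph{reference strategy} $s_i^\circ$, which follows the clock and vetoes after preparing $B$. After preparing $A$, $s_1^\circ$ always consents, and $s_2^\circ$ consents only after $\hat A$. With correct signals, $s_i^\circ$ and any strategy in $\Sigma_j$ end play exactly when both players first prepare $A$.

\medskip
\textit{Step 1: Incentives with correct signals.} Let all signals be correct, let reset values be common, and let $s_i^\circ$ face a strategy in $\Sigma_j$. From any pair of counters, somebody prepares $A$ within $K+2$ iterations, and from then on the counters are equal. From equal counters, both players prepare $A$ within $K+2$ iterations with probability at least $(1-\eps)^{2(K+1)}\ge1/2$. The expected number of remaining iterations is thus at most $3(K+2)$. By (\ref{Eq Basic}) and (\ref{Eq K}), from any pair of counters,
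\begin{equation}\label{Eq Good}
\delta V\ge1-3r(K+2)\ge1-\Delta/2>d .
\end{equation}

Let $D_t(k)$ be the value at the start of iteration $t\ge1$ if both counters equal $k$. Let $K_t$ be the reset value after iteration $t$, and put $W_t:=D_{t+1}(K_t)$ and $\lambda:=\delta(1-\eps)^2$. Then $D_t(0)=1$ and, for $k\ge1$,
\[
D_t(k)=\eps^2+\lambda D_{t+1}(k-1)+2\eps(1-\eps)\delta W_t .
\]
We have $D_t(0)-D_t(1)\ge(1-\eps^2)r\ge\lambda r$, and hence, by induction on $k$, $D_t(k-1)-D_t(k)\ge\lambda^kr$. Reset values never decrease, so the current counter satisfies $k\le K_t$. For $k\ge1$, the advantage of preparing $B$ over preparing $A$ is therefore
\begin{align*}
(1-\eps)\delta\big(D_{t+1}(k-1)-W_t\big)-\eps(1-\delta W_t)&\ \ge\ \lambda^{K+2}r-3\eps r(K+2)\\
&\ \ge\ \big(1-\tfrac52\gamma\big)r\ \ge\ r/2,
\end{align*}
where we have used (\ref{Eq Good}) and (\ref{Eq K}). In iteration 0, $D_1(K-1)$ is a value for fast players, whereas either occurrence of $W_0$ may be a value for slow players. The bound is unaffected, because (\ref{Eq Good}) holds for both speeds and, by backward induction from $L$, slow values do not exceed fast ones.

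At $k=0$, preparing $A$ yields one, and preparing $B$ yields at most $\max\{d,\delta\}=1-r$. The votes of $s_i^\circ$ are optimal by (\ref{Eq Good}), and the counters remain equal after any deviation. The one-shot deviation principle now gives the following. From equal counters, $s_i^\circ$ is optimal against every strategy in $\Sigma_j$, and a preparation that departs from the clock loses at least $r/2$, whatever follows it.

\medskip
\textit{Step 2: Beliefs.} We claim that the following holds for all sufficiently small $\eta_1>0$. Let $s$ be a pure best response of Player $i$ to a mixed strategy on $\Sigma_j$.
\begin{enumerate}
\item[(I)] If $\eta_2=0$, then $s$ follows the clock at every record that has positive probability.
\item[(II)] If $0<\eta_2\le\eta_1$, then $s$ follows the clock at all times after any iteration $t\ge L$ in which Player $i$ prepared $A$ or observed $\hat A$.
\end{enumerate}
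In both cases reset values are common. Let $\phi$ be the player's posterior probability that the counters differ. By Step 1, it suffices to show that $\phi=O(\eta_1)$ at the records in question. We use induction along the record, so we may assume that he has followed the clock since the start in case (I), and since iteration $t$ in case (II).

We first control what he learns from the fact that play continues. Suppose that he consents at a point at which any execution would pay at most $d$. Then the opponent must veto with conditional probability at least $1/2$. Otherwise consenting would yield at most $(1+d)/2=1-\Delta$, whereas vetoing and continuing with $s_i^\circ$ yields at least $1-\Delta/2-O(\eta_1)$ by (\ref{Eq Good}). At such points, whichever way he votes, conditioning on the continuation of play thus at most doubles any probability. Now consider the last iteration of the record.
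\begin{itemize}
\item \textit{He prepared $B$ and observed $\hat A$.} The counters agree unless the opponent prepared $B$. Given the signal, this has probability at most $\eta_i/(\eps\pi_i)$. Hence $\phi\le4\eta_1/\eps$.
\item \textit{He prepared $A$.} The counters agree unless the opponent prepared $B$ and observed $\hat B$. If $i=1$, or in case (II), an opponent who prepares $B$ and observes $\hat A$ vetoes. Comparing the probabilities of these two events gives $\phi\le\eta_j/\pi_j\le2\eta_1$. There remains $i=2$ in case (I). After $\hat A$, we have $\phi=0$. After $\hat B$, any execution would pay $c$, so $\phi\le2\eta_1$.
\item \textit{He prepared $B$ and observed $\hat B$.} His counter was positive. Let $\phi^-\le1/2$ be his previous posterior. The counters agree if they agreed before and both signals were correct. The signal $\hat B$ had probability at least $(1-\phi^-)(1-\eps)\pi_i\ge1/8$. Hence $\phi\le16(\phi^-+2\eta_1)$.
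\end{itemize}
Case (I) starts with $\phi=0$, and case (II) starts with one of the first two possibilities. The third occurs at most $K+1$ times in a row. Hence $\phi=O(\eta_1)$, which proves the claim.

From now on, fix $\eta_1>0$ so small that the claim holds, that the value in (\ref{Eq Good}) still exceeds $d$ after the $O(\eta_1)$ correction for signal errors, and that $2L\eta_1<d/2$.

\medskip
\textit{Step 3: If $\eta_2=0$, every pure best response $s$ to a mixed strategy on $\Sigma_j$ follows the clock and satisfies (V1) at all records.} Consider first the records that have positive probability. There, $s$ follows the clock by Step 2. If Player 1 has prepared $A$, or if Player 2 has prepared $A$ and observed $\hat A$, then the opponent consents with positive probability, and any execution is $(A,A)$. Consent gains at least $r$ when it is pivotal, so $s$ consents. Therefore $s$ and $s_i^\circ$ generate the same play until $s$ executes a profile other than $(A,A)$. At that point $s_i^\circ$ is worth more than $d$. Such executions thus have probability zero, and the two strategies reach each record with the same probability.

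Under $s_i^\circ$, every record has positive probability. For $i=1$, let Player 2 tremble exactly when Player 1 prepares $B$. Player 2's counter is then reset in every iteration, the players never prepare $A$ together, and play continues. Any sequence of Player 1's signals is possible, since $\eta_1>0$. For $i=2$, let Player 1 tremble and observe $\hat B$ when the record lists $\hat A$, and let him not tremble and observe $\hat A$ when it lists $\hat B$. His counter is reset in every iteration, so his preparations match the record. Player 1 vetoes in iterations of the first kind, and Player 2 in those of the second.

Hence $s$ reaches every record with positive probability. Finally, if Player 2 prepares $B$ and observes $\hat A$, a trembling Player 1 consents with positive probability. As only $(A,A)$ is executed, Player 2 vetoes there.

\medskip
\textit{Step 4: For all small $\eta_2>0$, each mixed strategy on $\Sigma_j$ has a best response in $\Sigma_i$.} Suppose that this fails along a sequence $\eta_2^n\to0$, with mixed strategies $\mu^n$. Choose pure best responses $s^n$. Passing to a subsequence, $\mu^n\to\mu$, and $s^n\to s$ record by record. By continuity of discounted payoffs, $s$ is a best response to $\mu$ at $\eta_2=0$. By Step 3, for large $n$ the strategy $s^n$ follows the clock and satisfies (V1) in iterations $0,\dots,L+K+1$. Its counter is therefore reset in one of the iterations $L,\dots,L+K+1$, and by Step 2(II) it follows the clock forever.

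Now change the votes of $s^n$ from iteration $L$ on so that they satisfy (V2). At those dates the opponent consents only with $A$. The first effect of the change is thus either to execute $(A,A)$, which pays the maximum, or to veto an execution worth at most $d$. In the latter case the continuation is worth more than $d$ by (\ref{Eq Good}) and our choice of $\eta_1$, since with correct signals the changed strategy generates the same play as $s_i^\circ$. The changed strategy is therefore a best response in $\Sigma_i$, a contradiction.

\medskip
\textit{Step 5: An inferior outcome is executed.} Fix such an $\eta_2>0$. The finite game with strategy sets $\Sigma_1,\Sigma_2$ has a Nash equilibrium, and by Step 4 it is a Nash equilibrium of the full game. Suppose that it ends in $(A,A)$ with probability one. By (F1), no strategy in its support ever consents after preparing $B$.

Let Player 1 change a strategy in the support by consenting after $\hat A$ in iteration 0, where he intends to prepare $B$. This matters exactly when he does not tremble, Player 2 trembles, and both observe $\hat A$. That event has positive probability, and in it the change yields $d$.

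Without the change, Player 1 enters iteration 1 fast with counter $K$, and Player 2 enters it slow with counter $K+1$. Up to iteration $L$, and as long as signals are correct, the counters fall together and are reset together. Player 2's counter thus stays one above Player 1's, so he prepares $A$ only when he trembles. Player 1's counter is zero for the $n$-th time no earlier than in iteration $n(K+1)$. Since only $(A,A)$ is ever executed, Player 1's payoff in this event is at most
\[
\sum_{t\ge1}\delta^t\eps^2+\sum_{n\ge1}\delta^{n(K+1)}\eps+\delta^L+2L\eta_1\ \le\ \frac{\eps^2}{r}+\frac{\eps}{r(K+1)}+\delta^L+2L\eta_1\ <\ d .
\]
The four terms account for simultaneous trembles, trembles of Player 2 when Player 1's counter is zero, play from iteration $L$ on, and signal errors. The first inequality uses $\delta^{-x}-1\ge rx$, and the second uses (\ref{Eq Trap}). The change is strictly profitable, a contradiction. Hence the equilibrium ends outside $(A,A)$ with positive probability. \qed

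\newpage
\end{document}
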